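\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\fst}{f_\star}
\newcommand{\gst}{g_\star}
\newcommand{\fh}{\hat f_n}
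\newcommand{\gh}{\hat g_n}
\newcommand{\Ln}{\hat{\mathcal L}_n}
\newcommand{\Etr}{\E_{\mathsf{train}}}
\newcommand{\Ete}{\E_{\mathsf{test}}}
\newcommand{\Rtr}{\mathcal{R}_{\mathsf{train}}}
\newcommand{\Rte}{\mathcal{R}_{\mathsf{test}}}
\newcommand{\Fc}{\cF_{\mathtt{cnt}}}
\newcommand{\Gc}{\cG_{\mathtt{cnt}}}
\newcommand{\Hc}{\cH_{\mathtt{cnt}}}
\newcommand{\sB}{\sigma_B}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dud}{\mathscr{D}}
\newcommand{\rate}{\mathrm{rate}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof for Statistical Learning under\\ Heterogeneous Distribution Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Simchowitz, Ajay, Agrawal and Krishnamurthy on least squares over additive predictors $f(\bx)+g(\by)$. The theorem says that the simpler component $f$ is learned, up to a conditional bias, at a rate that depends only weakly on the class containing $g$. The fitted predictor therefore tolerates large shifts in the joint law of $(\bx,\by)$. We deduce the theorem from a single inequality for two orthogonal function classes, applied twice. That inequality follows from one symmetrization and one elementary covering estimate, and its only outside inputs are Dudley's bound and Gaussian concentration. The argument also strengthens the theorem: the sup-norm entropy of the richer class can be replaced by its uniform $\ell_2$ entropy.
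\end{abstract}

\section{Introduction}
When covariates change between training and deployment, the usual guarantee multiplies the whole training error by a density ratio. This is wasteful if some features move much more than others. Simchowitz, Ajay, Agrawal and Krishnamurthy \cite{SAAK} showed that empirical risk minimization (ERM) over an additive class $\cF+\cG$ does better. The slow rate of learning $g(\by)$ is multiplied only by the shift in $\by$, and the joint shift multiplies a smaller term.

\begin{example}
Let $\cF$ be a bounded $d$-dimensional linear class, and let $\cG$ consist of the $1$-Lipschitz functions on $[0,1]$ bounded by a large constant. Suppose that $\bx$ and $\by$ are independent during training. At test time they become dependent, with joint density ratio at most $\nu$, while $\by$ keeps its law. Up to logarithms, reweighting bounds the test risk by $\nu(d/n+n^{-2/3})$. The theorem of \cite{SAAK} gives $\nu d/n+n^{-2/3}$.
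\end{example}

\paragraph{Contributions.}
We reprove the main results of \cite{SAAK}: their Theorems 4 and 5, and the resulting rates in their Theorems 1 and 2. The original argument treats a quadratic process, a noise process and a product process separately. It uses Rademacher, Gaussian and ``cross'' critical radii, Bousquet's form of Talagrand's inequality, a general localization lemma, a lower bound on empirical norms, and a H\"older inequality for Dudley's integral proved by doubly indexed chaining. None of these is needed here. The whole proof is in Sections~\ref{sec:prelim}--\ref{sec:prop}.

The shorter proof gives a stronger bound. The original rates involve the $\ell_\infty$ entropy of $\cG$, and \cite[Section 3.2]{SAAK} asks whether this comes from ERM or from the analysis. We show that $\ell_2$ entropy suffices.

The printed statements in \cite{SAAK} contain a few misprints, which we correct to the forms used in their proofs. They also rely on a growth property of the localized Dudley integral, without which they are false. We build that property into the definition of the critical radius. Appendix~\ref{app:assumptions} gives the details.

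\paragraph{Proof Techniques.}
Write the prediction error as $u+v$, where $v$ is a function of $\by$ and $u$ has conditional mean zero given $\by$. ERM guarantees that adding $u$ to $v$ does not worsen the empirical fit. We symmetrize this loss difference as a whole, keeping a negative quadratic term. The remaining task is to cover the products $uv$ with $\|u\|_n\le r$. We cover the $u$'s first. Then, \emph{separately for each net point $u'$}, we cover the $v$'s in $L_2$ of the probability measure proportional to $(u')^2$. In that norm, multiplication by $u'$ scales distances by exactly $\|u'\|_n\le r$. This factor $r$ is the reason why the complexity of $\cG$ enters the bound squared.

\paragraph{Related Work.}
The splitting of the error and the comparison of ERM with $(\fst,\gh+\beta_{\fh})$ are taken from \cite{SAAK}. Both appear earlier, for penalized least squares, in van de Geer and Muro \cite[Lemma 5.5]{vdGM}. Symmetrization with a quadratic offset follows Liang, Rakhlin and Sridharan \cite{LRS}, on whom \cite{SAAK} also builds. Performing it inside an exponential moment follows \cite{LR,KRV}. Splitting a supremum into shells is the standard peeling device \cite{vdVW}.

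Covering a product class factor by factor, with the measure reweighted by a squared envelope, is classical in the theory of uniform entropy \cite{Andrews,vdVW}. Our covering lemma is a variant that uses the net point in place of the envelope, and so retains the localization radius. Maximal inequalities for products under sup-norm entropy conditions appear in \cite[Theorem 3.1]{vdG} and \cite{vdLCL}. Van der Laan \cite{vdL} uses bounds on empirical inner products to obtain oracle rates with in-sample nuisance estimates, under smoothness and Donsker-type conditions. Maurer's chain rule \cite{Maurer} gives related bounds through majorizing measures. We know of no earlier proof of the theorem of \cite{SAAK} other than the original.

\section{Theoretical Setup}
We work in the model of \cite{SAAK}. Covariates $\bw=(\bx,\by)\in\cW=\mathcal X\times\mathcal Y$ and a real response $\bz$ have one law in training and another in testing. The classes $\cF$ and $\cG$ consist of real functions on $\mathcal X$ and $\mathcal Y$.

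\begin{assumption}[Additive model under covariate shift]\label{asm:model}
There are $\fst\in\cF$ and $\gst\in\cG$ such that, in training, $\bz=\fst(\bx)+\gst(\by)+\sigma\xi$ with $\xi$ standard normal and independent of $\bw$. The regression function at test time is also $\fst+\gst$.
\end{assumption}

\begin{assumption}[Boundedness]\label{asm:bounded}
Both classes contain $0$, and their members take values in $[-B,B]$, where $B>0$. We set $\sB:=\max\{B,\sigma\}$.
\end{assumption}

\paragraph{Empirical Risk Minimization.}
Given $n$ independent training samples, $(\fh,\gh)$ is any minimizer over $\cF\times\cG$ of
\[
\Ln(f,g):=\frac1n\sum_{i=1}^n\bigl(f(\bx_i)+g(\by_i)-\bz_i\bigr)^2 .
\]
The excess risk in environment $\mathsf e\in\{\mathsf{train},\mathsf{test}\}$ is $\mathcal R_{\mathsf e}(f,g):=\E_{\mathsf e}(f+g-\fst-\gst)^2$.

\paragraph{Conditional Completeness.}
Fix a regular conditional training law of $\bx$ given $\by$, and put
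\[
\beta_f(y):=\Etr[(f-\fst)(\bx)\mid\by=y],\qquad
u_f:=f-\fst-\beta_f,\qquad
v_{f,g}:=g-\gst+\beta_f .
\]
The prediction error $f+g-\fst-\gst$ equals $u_f+v_{f,g}$. Letting $(f,g)$ range over $\cF\times\cG$ gives the centered classes
\[
\Fc:=\{u_f\},\qquad \Gc:=\{v_{f,g}\},\qquad \Hc:=\{u_f+v_{f,g}\}.
\]
Each contains $0$ and is uniformly bounded by $4B$.

\begin{assumption}[$\gamma$-conditional completeness]\label{asm:complete}
For some $\gamma>0$, every $(f,g)\in\cF\times\cG$ with $\Rtr(f,g)\le\gamma^2$ has $g+\beta_f\in\cG$.
\end{assumption}

\paragraph{Distribution Shift.}
Let $\nu_1,\nu_2$ be the least constants such that
\[
\Ete u^2\le\nu_1\Etr u^2\quad(u\in\Fc),\qquad
\Ete v^2\le\nu_2\Etr v^2\quad(v\in\Gc).
\]
Let $\nu_{x,y}$ and $\nu_y$ be the essential suprema of the test-to-train density ratios of $(\bx,\by)$ and of $\by$. Then $\nu_1\le\nu_{x,y}$ and $\nu_2\le\nu_y\le\nu_{x,y}$.

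\paragraph{Notation.}
The symbol $\lesssim$ hides a universal constant. Vectors in $\R^n$ are multiplied coordinatewise. We write $\langle a,b\rangle_n=\frac1n\sum_i a_ib_i$ and $\|a\|_n^2=\langle a,a\rangle_n$, and $\|a\|_Q^2=\sum_iQ_ia_i^2$ for a probability vector $Q$. Given a design $w_{1:n}\in\cW^n$, we identify a function with its vector of values. A class $\cH$ then becomes a set $\cH[w_{1:n}]\subset\R^n$, and $\cH[r,w_{1:n}]$ is the part of that set where $\|h\|_n\le r$. The covering number $N(A,\|\cdot\|,\eps)$ is the least number of closed $\eps$-balls with centers in $A$ that cover $A$. As usual, suprema are assumed measurable.

\section{Results}
Write $\Rtr[f]:=\Etr u_f^2$ for the error of $f$ after its conditional bias is removed. The following observation of \cite{SAAK} reduces the test risk to two training quantities.

\begin{lemma}\label{lem:decomp}
We have $\Etr[uv]=0$ for all $u\in\Fc$ and $v\in\Gc$. For all $(f,g)\in\cF\times\cG$,
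\[
\Rte(f,g)\le2\nu_1\Rtr[f]+2\nu_2\Rtr(f,g).
\]
\end{lemma}
\begin{proof}
The first claim holds because $\Etr[u\mid\by]=0$ and $v$ is a function of $\by$. It gives $\Etr v_{f,g}^2\le\Rtr(f,g)$. Now use $\Rte(f,g)\le2\Ete u_f^2+2\Ete v_{f,g}^2$.
\end{proof}

\subsection{Nonparametric Rates}
The uniform $\ell_2$ entropy of a class $\cH$ is
\[
\cM_2(\cH,\eps):=\sup_{m}\,\sup_{w_{1:m}}\log N(\cH[w_{1:m}],\|\cdot\|_m,\eps).
\]
Using the maximum norm instead gives $\cM_\infty\ge\cM_2$. Set
\[
\rate_n(\cH):=\begin{cases}
d/n&\text{if }\cM_2(\cH,\eps)=O(d\log(1/\eps)),\\
n^{-2/(2+p)}&\text{if }\cM_2(\cH,\eps)=O(\eps^{-p}),\ p\le2,\\
n^{-1/p}&\text{if }\cM_2(\cH,\eps)=O(\eps^{-p}),\ p>2,
\end{cases}
\]
and $\rate_{n,\star}(\cH):=n^{-\min\{1/2,1/p\}}$ if $\cM_2(\cH,\eps)=O(\eps^{-p})$.

\begin{theorem}[Informal]\label{thm:rates}
Let Assumptions~\ref{asm:model}--\ref{asm:complete} hold and let $n$ be large. Up to logarithms and constants depending on $B$, $\sigma$ and the entropy bounds, with high probability
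\begin{align*}
\Rte(\fh,\gh)&=\widetilde O\Bigl(\nu_{x,y}\bigl(\rate_n(\cF)+\rate_{n,\star}(\cG)^2\bigr)+\nu_y\,\rate_n(\cG)\Bigr),\\
\Rtr[\fh]&=\widetilde O\bigl(\rate_n(\cF)+\rate_{n,\star}(\cG)^2\bigr).
\end{align*}
\end{theorem}
Appendix~\ref{app:rates} states and proves the formal version.

\subsection{Comparison with the Original Bound}
Theorems 1 and 2 of \cite{SAAK} have the same form, but define $\rate_{n,\star}(\cG)$ through $\cM_\infty$. The two entropies can be far apart. For monotone functions from $[0,1]$ to $[-1,1]$, $\cM_\infty$ is infinite at small scales, whereas $\cM_2=O(1/\eps)$ \cite[Theorem 2.7.5]{vdVW}. Sup-norm entropy was one of two gaps that \cite{SAAK} identified between ERM and orthogonal statistical learning \cite{FS}. We return to the other in Section~\ref{sec:discussion}.

\section{Analysis}
We state the formal theorem first. Section~\ref{sec:prelim} records the two classical facts we use. Section~\ref{sec:main} derives the theorem from one proposition, which Section~\ref{sec:prop} proves.

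\paragraph{Formal Main Result.}
For a nonincreasing function $H:(0,\infty)\to[0,\infty]$, write Dudley's truncated integral as
\[
I[H]:=\int_0^\infty\min\Bigl\{1,\sqrt{H(\eps)/n}\Bigr\}\dd\eps
=\inf_{\alpha>0}\Bigl\{\alpha+\int_\alpha^\infty\sqrt{H(\eps)/n}\dd\eps\Bigr\}.
\]
The infimum is approached where $H$ crosses the level $n$. The first expression shows that, for $a,b>0$,
\begin{equation}\label{eq:subadd}
H(\eps)\le H_1(\eps/a)+H_2(\eps/b)\ \text{ for all }\eps
\quad\Longrightarrow\quad I[H]\le aI[H_1]+bI[H_2].
\end{equation}

\begin{definition}[Complexities]\label{def:complexities}
For $A\subset\R^n$, with $Q$ ranging over probability vectors, let
\[
J(A):=I\bigl[\log N(A,\|\cdot\|_n,\cdot)\bigr],\qquad
J_\star(A):=I\bigl[\sup\nolimits_Q\log N(A,\|\cdot\|_Q,\cdot)\bigr].
\]
The \emph{critical radius} and the \emph{global complexity} of a class $\cH\ni0$ are
\begin{align*}
\rho_n(\cH)&:=\inf\Bigl\{s>0:\ \sup_{w_{1:n}}J(\cH[r,w_{1:n}])\le\frac{rs}{\sB}\ \text{ for all }r\ge s\Bigr\},\\
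\kappa_n(\cH)&:=\sup_{w_{1:n}}J_\star(\cH[w_{1:n}]).
\end{align*}
\end{definition}

\begin{theorem}\label{thm:main}
There is a universal constant $c_1>0$ with the following property. Let Assumptions~\ref{asm:model}--\ref{asm:complete} hold, let $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:burnin}
\rho_n(\Hc)^2+\frac{\sB^2\log(1/\delta)}{n}\le c_1\gamma^2 .
\end{equation}
Then, with probability at least $1-\delta/2$,
\begin{align}
\Rtr[\fh]&\lesssim\rho_n(\Fc)^2+\kappa_n(\Gc)^2+\frac{\sB^2\log(1/\delta)}{n},\label{eq:recovery}\\
\Rte(\fh,\gh)&\lesssim\nu_1\bigl(\rho_n(\Fc)^2+\kappa_n(\Gc)^2\bigr)+\nu_2\,\rho_n(\Hc)^2
+\frac{(\nu_1+\nu_2)\sB^2\log(1/\delta)}{n}.\label{eq:test}
\end{align}
\end{theorem}

Theorems 4 and 5 of \cite{SAAK} are \eqref{eq:test} and \eqref{eq:recovery} with larger complexities. They use the Dudley critical radius in place of $\rho_n$, and the $\ell_\infty$ Dudley functional in place of $\kappa_n$. Lemma~\ref{lem:compare} makes the comparison precise.

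\subsection{Learning-Theoretic Preliminaries}\label{sec:prelim}
Let $\eta$ be a standard Gaussian vector in $\R^n$. We use two textbook facts.
\begin{itemize}
\item \emph{Dudley's bound} (\cite{Dudley}; see \cite[Theorem 5.22]{Wainwright} for the truncated form). For nonempty bounded $A\subset\R^n$, we have $\E\sup_{a\in A}\langle\eta,a\rangle_n\lesssim J(A)$.
\item \emph{Gaussian concentration} \cite[Theorem 5.5]{BLM}. If $F$ is $L$-Lipschitz for the Euclidean norm, then $\log\E e^{\lambda F(\eta)}\le\lambda\E F(\eta)+\lambda^2L^2/2$ for all real $\lambda$.
\end{itemize}

\begin{lemma}\label{lem:mgf}
Let $\omega$ be a vector of independent standard normals, or of independent fair signs. Let $A\subset\R^n$ be nonempty, with $\|a\|_n\le R$ on $A$. For a universal constant $C$ and all $\lambda\ge0$,
\[
\log\E\exp\Bigl(\lambda\sup_{a\in A}\langle\omega,a\rangle_n\Bigr)\le C\lambda J(A)+\frac{\lambda^2R^2}{n}.
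\]
\end{lemma}
\begin{proof}
The supremum is $(R/\sqrt n)$-Lipschitz in $\omega$. In the Gaussian case the two facts therefore give the claim, with last term $\lambda^2R^2/(2n)$. For signs, write $\omega=\operatorname{sign}(\eta)=\sqrt{\pi/2}\,\E[\eta\mid\omega]$. By Jensen's inequality, the exponential moment is at most the Gaussian one at $\lambda\sqrt{\pi/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
The following proposition says that a function orthogonal to $v$ can improve the empirical fit of $v$ only if it is small. Here $\xi=(\xi_1,\dots,\xi_n)$ is the vector of training noises.

\begin{proposition}\label{prop:key}
Let $\cU,\cV$ be classes of functions $\cW\to[-4B,4B]$, both containing $0$, with $\Etr[uv]=0$ for all $u\in\cU$ and $v\in\cV$. Let $\delta\in(0,1)$. With probability at least $1-\delta/4$, every $(u,v)\in\cU\times\cV$ such that
\begin{equation}\label{eq:basic}
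\|u+v-\sigma\xi\|_n\le\|v-\sigma\xi\|_n
\end{equation}
satisfies
\[
\Etr u^2\lesssim\rho_n(\cU)^2+\kappa_n(\cV)^2+\frac{\sB^2\log(1/\delta)}{n}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The proposition applies to $(\Hc,\{0\})$ and, by Lemma~\ref{lem:decomp}, to $(\Fc,\Gc)$. Work on the intersection of the two events, and put $\hat u=u_{\fh}$ and $\hat v=v_{\fh,\gh}$.

The inequality $\Ln(\fh,\gh)\le\Ln(\fst,\gst)$ is \eqref{eq:basic} for the pair $(\hat u+\hat v,0)$. Since $\kappa_n(\{0\})=0$,
\begin{equation}\label{eq:joint}
\Rtr(\fh,\gh)\lesssim\rho_n(\Hc)^2+\frac{\sB^2\log(1/\delta)}{n}.
\end{equation}
For small enough $c_1$, \eqref{eq:burnin} now gives $\Rtr(\fh,\gh)\le\gamma^2$, so $\gh+\beta_{\fh}\in\cG$. Hence $\Ln(\fh,\gh)\le\Ln(\fst,\gh+\beta_{\fh})$, which is \eqref{eq:basic} for the pair $(\hat u,\hat v)$. This proves \eqref{eq:recovery}. Inserting \eqref{eq:recovery} and \eqref{eq:joint} into Lemma~\ref{lem:decomp} proves \eqref{eq:test}.
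\end{proof}

\subsection{Proof of Proposition~\ref{prop:key} via a Reweighted Cover}\label{sec:prop}
One cover handles the quadratic term and the cross term together.

\begin{lemma}[Reweighted cover]\label{lem:cover}
Let $r>0$, and let $U,V\subset[-4,4]^n$ be nonempty, with $\|u\|_n\le r$ on $U$. Then $A:=\{u(2u+6v):u\in U,\ v\in V\}$ satisfies
\[
J(A)\le80\,J(U)+12\,r\,J_\star(V).
\]
\end{lemma}
\begin{proof}
For $u'\in U$, let $Q(u')$ be the probability vector proportional to $(u')^2$, chosen arbitrarily if $u'=0$. Then $\|u'b\|_n=\|u'\|_n\|b\|_{Q(u')}$ for every $b\in\R^n$. For $u,u'\in U$ and $v,v'\in V$,
\[
u(2u+6v)-u'(2u'+6v')=(u-u')(2u+2u'+6v)+6u'(v-v'),
\]
so this difference has norm at most $40\|u-u'\|_n+6r\|v-v'\|_{Q(u')}$. Let $u'$ range over a minimal $\eps/80$-cover of $U$. For each $u'$, let $v'$ range over a minimal $\eps/(12r)$-cover of $V$ in $\|\cdot\|_{Q(u')}$. The points $u'(2u'+6v')$ form an $\eps$-cover of $A$, so
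\[
\log N(A,\|\cdot\|_n,\eps)\le\log N\Bigl(U,\|\cdot\|_n,\frac{\eps}{80}\Bigr)+\sup_Q\log N\Bigl(V,\|\cdot\|_Q,\frac{\eps}{12r}\Bigr).
\]
Apply \eqref{eq:subadd}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Dividing $B$, $\sigma$ and all functions by $\sB$ divides $\rho_n$ and $\kappa_n$ by $\sB$. We may thus assume $\sB=1$, so that $|u|,|v|\le4$ and $\sigma\le1$. Let $P$ and $P_n$ denote the training expectation and the sample average over $(\bw,\xi)$. All suprema below are over $(u,v)\in\cU\times\cV$.

Put $m=m_{u,v}:=u(2u+6v-6\sigma\xi)$. Orthogonality gives $Pm=2Pu^2$, and expanding the squares shows that \eqref{eq:basic} is equivalent to $P_nm+P_nu^2\le0$. Every pair obeying \eqref{eq:basic} therefore has
\begin{equation}\label{eq:S}
Pu^2\le Pu^2-P_nm-P_nu^2\le S:=\sup\bigl\{(P-P_n)m-(P+P_n)u^2\bigr\}.
\end{equation}
We bound an exponential moment of $S$.

\medskip\noindent\textbf{Symmetrization.}
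Let $P_n'$ be the average over an independent copy of the sample, and let $\zeta_1,\dots,\zeta_n$ be independent fair signs. Exchanging the $i$th points of the two samples whenever $\zeta_i=-1$ changes neither their joint law nor $(P_n'+P_n)u^2$. For $\lambda>0$, Jensen's inequality, this exchange, and convexity of the exponential give in turn
\begin{align}
\E e^{\lambda S/2}
&\le\E\exp\Bigl(\frac\lambda2\sup\bigl\{(P_n'-P_n)m-(P_n'+P_n)u^2\bigr\}\Bigr)\notag\\
&=\E\exp\Bigl(\frac\lambda2\sup\bigl\{P_n'(\zeta m-u^2)+P_n(-\zeta m-u^2)\bigr\}\Bigr)\notag\\
&\le\E e^{\lambda T},\qquad\text{where } T:=\sup P_n(\zeta m-u^2).\label{eq:sym}
\end{align}

\medskip\noindent\textbf{A fixed radius.}
Condition on $\bw_{1:n}$, and write $\E_w$ for the conditional expectation. The vector $\eta:=-\zeta\xi$ is standard Gaussian and independent of $\zeta$, and
\[
P_n(\zeta m)=\langle\zeta,u(2u+6v)\rangle_n+\langle\eta,6\sigma u\rangle_n .
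\]
Set $s:=\rho_n(\cU)+\kappa_n(\cV)+n^{-1/2}$. For $r\ge s$, let $Z(r)$ be the supremum of $P_n(\zeta m)$ over pairs with $\|u\|_n\le r$. Definition~\ref{def:complexities} gives $J(\cU[r,\bw_{1:n}])\le rs$ and $J_\star(\cV[\bw_{1:n}])\le s$. By Lemma~\ref{lem:cover}, the vectors $u(2u+6v)$ arising from these pairs form a set with $J\le92rs$ and radius at most $32r$. The vectors $6\sigma u$ form a set with $J\le6rs$ and radius at most $6r$. Now $Z(r)$ is at most the sum of the two corresponding suprema, which are independent. Lemma~\ref{lem:mgf} yields a universal constant $K>0$ such that
\begin{equation}\label{eq:radius}
\log\E_we^{\lambda Z(r)}\le K\Bigl(\lambda rs+\frac{\lambda^2r^2}{n}\Bigr)\qquad\text{for all }r\ge s.
\end{equation}

\medskip\noindent\textbf{Summing over radii.}
Each $u$ has $(k-1)s\le\|u\|_n\le ks$ for some integer $k\ge1$, so $T\le\sup_{k\ge1}\{Z(ks)-(k-1)^2s^2\}$. Take $\lambda=n/(2K)$ and $K'=(3K+2)^2/2$. Completing the square shows that $Kk+k^2/2-(k-1)^2\le K'-2Kk$. By \eqref{eq:radius} and $ns^2\ge1$,
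\[
\E_we^{\lambda T}\le\sum_{k\ge1}\exp\Bigl(\lambda s^2\Bigl[Kk+\frac{k^2}{2}-(k-1)^2\Bigr]\Bigr)
\le e^{K'\lambda s^2}\sum_{k\ge1}e^{-ns^2k}\le e^{K'\lambda s^2}.
\]
By \eqref{eq:sym} and Markov's inequality, with probability at least $1-\delta/4$,
\[
S\le2K's^2+\frac{4K\log(4/\delta)}{n}\lesssim\rho_n(\cU)^2+\kappa_n(\cV)^2+\frac{1+\log(1/\delta)}{n}.
\]
Together with \eqref{eq:S}, this is the claim for $\delta\le1/2$.\footnote{The extra $1/n$ can also be dropped for $\delta>1/2$. If $|u|\le\rho_n(\cU)$ everywhere for all $u\in\cU$, the claim is trivial. Otherwise $r:=|u(w)|>\rho_n(\cU)$ for some $u$ and $w$. On the design $(w,\dots,w)$, the set $\cU[r,w_{1:n}]$ contains two points at distance $r$. Thus $\frac r2\sqrt{(\log2)/n}\le J(\cU[r,w_{1:n}])\le r\rho_n(\cU)$, and $1/n\le6\rho_n(\cU)^2$.}
\end{proof}

\section{Discussion}\label{sec:discussion}
The joint risk bound and the faster recovery of $\fst$ are two cases of one inequality. The additive model supplies only the orthogonality of $u$ and $v$ and a competitor against which to test ERM.

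The remaining gap with orthogonal learning noted in \cite{SAAK} is that the complexity of $\cG$ is not localized. For finite classes, one might hope for $\Rtr[\fh]\lesssim\log|\cF|/n+(\log|\cG|/n)^2$. No guarantee that covers every minimizer can have this form. Take $\sigma=0$ and $\fst=\gst=0$. With probability $1-n^{-1/2}$ let $\bx=\by=0$. Otherwise let $\by$ be uniform on $\{1,\dots,n^2\}$ and let $\bx$ be an independent fair sign. Let $\cF=\{0,\,x\mapsto x\}$, and let $\cG$ consist of the $\{-1,0,1\}$-valued functions with at most $2\sqrt n$ nonzero values. Every $\beta_f$ vanishes, so Assumption~\ref{asm:complete} holds for every $\gamma$. With probability tending to one, the nonzero $\by_i$ are distinct and number at most $2\sqrt n$. Then $\fh(x)=x$ and $\gh(\by_i)=-\bx_i$ give a minimizer. It has $\Rtr[\fh]=n^{-1/2}$, while the hoped-for bound is $O(\log^2n/n)$. This example exploits a tie, and leaves open what a well-chosen minimizer can achieve.

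\appendix
\section{Discussion of Assumptions}\label{app:assumptions}
This appendix matches Theorem~\ref{thm:main} with the statements in \cite{SAAK}. Nothing in it is used in the proof of that theorem.

\subsection{Signs and Squares}
In three places we follow the proofs of \cite{SAAK} rather than the printed definitions.
\begin{itemize}
\item Their Assumption 2.3 and their definition of $\nu_2$ have $-\beta_f$. Their risk decomposition (Lemma 3.1) and their competitor (Appendix B.5) use $+\beta_f$, as we do.
\item Their sample-size condition ends in $c_1\gamma$. Its role is to ensure $\Rtr(\fh,\gh)\le\gamma^2$, the threshold in the completeness assumption, so we write $c_1\gamma^2$.
\item Their Definition 4.2 localizes by $\|h\|_n^2\le r$. Their proofs use $\|h\|_n\le r$, as we do.
\end{itemize}

\subsection{On the Critical Radius}
Let $\|\cdot\|_{2,n}=\|\cdot\|_n$, let $\|\cdot\|_{\infty,n}$ be the maximum norm, and put $R_q=\sup_{a\in A}\|a\|_{q,n}$. The complexities in \cite{SAAK} are
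\begin{align*}
\Dud_{n,q}(A)&:=\inf_{0\le\alpha\le R_q}\Bigl\{2\alpha+\frac4{\sqrt n}\int_\alpha^{R_q}\sqrt{\log N(A,\|\cdot\|_{q,n},\eps/2)}\dd\eps\Bigr\},\\
\delta_{n,\Dud}(\cH,c)&:=\inf\Bigl\{r>0:\psi_\cH(r)\le\frac{r^2}{2c}\Bigr\},
\qquad\text{where }\psi_\cH(r):=\sup_{w_{1:n}}\Dud_{n,2}(\cH[r,w_{1:n}]).
\end{align*}
The second definition tests a single radius. As usual for critical radii, it is meant for the case where $\psi_\cH(r)/r$ is nonincreasing, or else for the star hull $\mathrm{star}(\cH)=\{th:t\in[0,1],\,h\in\cH\}$. The original argument invokes the former property in the proof of its Lemma C.4, and passes to star hulls in the proof of its Lemma C.9. Theorem~\ref{thm:main} covers both readings.

\begin{lemma}\label{lem:compare}
Let $\cH$ be a bounded class containing $0$.
\begin{itemize}
\item[(a)] $\kappa_n(\cH)\le\sup_{w_{1:n}}\Dud_{n,\infty}(\cH[w_{1:n}])$.
\item[(b)] If $\psi_\cH(r)/r$ is nonincreasing, then $\rho_n(\cH)\le\delta_{n,\Dud}(\cH,\sB)$.
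\item[(c)] In all cases, $\rho_n(\cH)\le\delta_{n,\Dud}(\mathrm{star}(\cH),\sB)$.
\end{itemize}
\end{lemma}
\begin{proof}
If $0\in A$, one ball covers $A$ at every scale $\eps\ge R_q$. Also $\|\cdot\|_Q\le\|\cdot\|_{\infty,n}$. Hence $J(A)\le\Dud_{n,2}(A)$ and $J_\star(A)\le\Dud_{n,\infty}(A)$, which gives (a).

For (b), suppose $\psi_\cH(s)\le s^2/(2\sB)$ and $r\ge s$. Then $J(\cH[r,w_{1:n}])\le\psi_\cH(r)\le rs/(2\sB)$.

For (c), recall that
\begin{equation}\label{eq:subset}
A\subset A'\quad\Longrightarrow\quad N(A,\|\cdot\|,\eps)\le N(A',\|\cdot\|,\eps/2),
\end{equation}
so $J(A)\le2J(A')$. For $r\ge s$ we have $\cH[r,w_{1:n}]\subset\frac rs\,\mathrm{star}(\cH)[s,w_{1:n}]$. Thus $\psi_{\mathrm{star}(\cH)}(s)\le s^2/(2\sB)$ implies $J(\cH[r,w_{1:n}])\le rs/\sB$.
\end{proof}

Some such reading is necessary.

\begin{example}
Let $\by$ be constant, $\bx$ uniform on $[0,1]$, $\cG=\{0\}$, $\fst=0$ and $B=\sigma=1$. Let $\cF$ consist of $0$ and all mean-zero dyadic step functions with values $\pm1$. Then $\Fc=\Hc=\cF$ and $\Gc=\{0\}$, and completeness holds for every $\gamma$. Since $\cF[r,w_{1:n}]=\{0\}$ for $r<1$, we have $\delta_{n,\Dud}(\cF,1)=0$. Taken literally, the bound would give $\Rtr[\fh]=O(1/n)$. But almost surely some $f\in\cF$ matches the signs of all the $\xi_i$, and its empirical loss exceeds that of $0$ by
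\[
1-\frac2n\sum_i|\xi_i|\ \longrightarrow\ 1-2\sqrt{2/\pi}<0 .
\]
So $\Rtr[\fh]=1$ with probability tending to one.
\end{example}

\section{Formal Guarantees for Nonparametric Classes}\label{app:rates}
We now express Theorem~\ref{thm:main} through the $\ell_2$ entropies of $\cF$ and $\cG$ alone. For $\cH\in\{\cF,\cG\}$, define
\[
\Phi_\cH(r):=\int_0^r\min\Bigl\{1,\sqrt{\cM_2(\cH,\eps)/n}\Bigr\}\dd\eps,\qquad
\bar\rho_n(\cH):=\inf\bigl\{s>0:\Phi_\cH(s)\le s^2/\sB\bigr\}.
\]

\begin{theorem}[Formal version of Theorem~\ref{thm:rates}]\label{thm:formal}
Theorem~\ref{thm:main} remains true, with other universal constants, after the substitutions
\[
\rho_n(\Fc)\to\bar\rho_n(\cF),\qquad
\rho_n(\Hc)\to\bar\rho_n(\cF)+\bar\rho_n(\cG),\qquad
\kappa_n(\Gc)\to\Phi_\cG(B).
\]
\end{theorem}
\begin{proof}
First, every probability measure $\mu$ satisfies
\begin{equation}\label{eq:anymeasure}
\log N(\cH,L_2(\mu),\eps)\le\cM_2(\cH,\eps/2).
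\end{equation}
Indeed, suppose that $k$ functions are pairwise more than $\eps$ apart in $L_2(\mu)$. By the law of large numbers they remain so on some finite sample, so $\log k\le\cM_2(\cH,\eps/2)$. A maximal family of this kind is an $\eps$-cover.

Let $Q$ be a probability measure on a design, with marginals $Q_x$ and $Q_y$. Let $Q'$ be the law of $\bx$ when $\by\sim Q_y$ and $\bx$ is drawn from its conditional training law. Put $\mu=(Q_x+Q')/2$. By Jensen's inequality,
\[
\|f-f'\|_{L_2(Q_x)}+\|\beta_f-\beta_{f'}\|_{L_2(Q_y)}
\le\|f-f'\|_{L_2(Q_x)}+\|f-f'\|_{L_2(Q')}\le2\|f-f'\|_{L_2(\mu)}.
\]
So $\eps/3$-covers of $\cF$ in $L_2(\mu)$ and of $\cG$ in $L_2(Q_y)$ induce $\eps$-covers of the three centered classes in $L_2(Q)$. By \eqref{eq:anymeasure}, their log covering numbers are at most $\cM_2(\cF,\eps/6)+\cM_2(\cG,\eps/6)$, and the second term is absent for $\Fc$. Integrating, and using \eqref{eq:subset} for the localized sets, we obtain
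\begin{gather*}
J(\Fc[r,w_{1:n}])\le12\Phi_\cF(r),\qquad
J(\Hc[r,w_{1:n}])\le12\Phi_\cF(r)+12\Phi_\cG(r),\\
\kappa_n(\Gc)\le6\Phi_\cF(B)+6\Phi_\cG(B).
\end{gather*}
The integrals stop at $r$ and at $B$ because all the sets involved contain $0$.

Each $\Phi_\cH$ is continuous and concave, with $0\le\Phi_\cH(r)\le r$. Hence $\bar\rho_n(\cH)\le\sB$, and $\Phi_\cH(r)\le r\bar\rho_n(\cH)/\sB$ for all $r\ge\bar\rho_n(\cH)$. In particular, $\Phi_\cF(B)\le\Phi_\cF(\sB)\le\bar\rho_n(\cF)$. It follows that
\[
\rho_n(\Fc)\le12\bar\rho_n(\cF),\quad
\rho_n(\Hc)\le12\bigl(\bar\rho_n(\cF)+\bar\rho_n(\cG)\bigr),\quad
\kappa_n(\Gc)\le6\bigl(\bar\rho_n(\cF)+\Phi_\cG(B)\bigr).
\]
Insert these bounds into Theorem~\ref{thm:main}.
\end{proof}

\paragraph{Instantiating the Rates.}
Direct integration gives the following upper bounds for $r\le B$ and $n\ge2$. They hold up to constants depending on $B$, $\sigma$, $p$ and the constant in the entropy bound.
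\[
\begin{array}{l|l|l|l}
\cM_2(\cH,\eps)&\Phi_\cH(r)&\bar\rho_n(\cH)^2&\Phi_\cH(B)^2\\\hline
d\log(eB/\eps)&r\sqrt{d\log(eB/r)/n}&(d\log n)/n&d/n\\
\eps^{-p},\ p<2&r^{1-p/2}n^{-1/2}&n^{-2/(2+p)}&1/n\\
\eps^{-2}&n^{-1/2}\log n&n^{-1/2}\log n&(\log n)^2/n\\
\eps^{-p},\ p>2&n^{-1/p}&n^{-1/p}&n^{-2/p}
\end{array}
\]
Substituting these into Theorem~\ref{thm:formal}, with $\nu_1\le\nu_{x,y}$ and $\nu_2\le\nu_y\le\nu_{x,y}$, gives Theorem~\ref{thm:rates}. Since $\cM_2\le\cM_\infty$, Theorems 1 and 2 of \cite{SAAK} follow, with no star-shapedness assumption on the classes.

\end{document}
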